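\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{{\mathbb R}}

\begin{document}

\title{Optimal step length for the Newton method on self-concordant functions: a proof by a tangent line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Ivanova and Hildebrand used optimal control to show that the Newton step length $1/(1+\rho)$, where $\rho$ is the Newton decrement, maximizes the worst-case decrease of a self-concordant function. We give a short self-contained proof, based on the fact that a convex function lies above its tangent.
\end{abstract}

\section{Introduction}

The subject of this note is the choice of the step length in Newton's method when progress is measured by the decrease of the objective. The objective belongs to the following class, which is due to Nesterov and Nemirovskii \cite{NN} and underlies the theory of interior-point methods.

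\begin{definition}
Let $D \subset \R^n$ be open and convex. A convex function $F \in C^3(D)$ is \emph{self-concordant} if
\begin{equation}
\label{sc}
    |F'''(x)[h,h,h]| \leq 2(F''(x)[h,h])^{3/2}, \qquad x \in D, \quad h \in \R^n.
\end{equation}
If moreover $F(x) \to +\infty$ as $x$ tends to any boundary point of $D$, then $F$ is \emph{strongly self-concordant}.
\end{definition}

A lower bound on the decrease produced by a damped Newton step goes back to \cite[Theorem 2.2.1]{NN}. The step length $1/(1+\rho)$ proposed in that book maximizes the bound, see \cite[Lemma 4.1]{GG}. Ivanova and Hildebrand \cite{IH} showed by means of Pontryagin's maximum principle that it also maximizes the true worst-case decrease. The analogous question with the next decrement as the criterion was treated by optimal control in \cite{H}, and univariate worst-case functions for that criterion are given in \cite{RBHG}.

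Here we reprove the result of \cite{IH}, including the formula for the worst-case decrease at every step length, directly from \eqref{sc}. We restrict $F$ to the Newton ray and add an affine term, obtaining a function $\psi$ for which $e^{-\psi}$ is convex. The tangent to $e^{-\psi}$ at the origin yields the bound on the decrease. The bound is attained by $y - \log y$, and on this function the step length $1/(1+\rho)$ leads exactly to the minimizer.

The ingredients have well-known relatives. The function $y - \log y$ is a textbook example for Newton's method, see e.g.\ \cite[Example L19.1]{F}, and its extremality here may well be folklore. Comparing $\psi''$ with $(\psi')^2$ and passing to an exponential are familiar from the theory of barriers, where $e^{-F/\nu}$ is \emph{concave} for a barrier with parameter $\nu$ \cite[Sections 5.3--5.4]{N}. Our inequality \eqref{key} is a one-dimensional form of the standard Hessian estimate for the Legendre conjugate; compare \cite[Eq.~(12)]{DN}. What we propose as new is the route to the theorem through the convexity of $e^{-\psi}$. None of the cited results is used in the proof.

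Section \ref{sec:problem} fixes the notation and the problem. Section \ref{sec:solution} contains the solution and ends with a comparison to the earlier arguments.

\section{Problem statement}
\label{sec:problem}

Let $F$ be self-concordant on $D$, and let $x_k \in D$ be a point at which the Hessian is invertible. The Newton step of length $\gamma \in (0,1]$ and the Newton decrement are
\[
    x_{k+1} = x_k - \gamma (F''(x_k))^{-1} F'(x_k), \qquad
    \rho = \sqrt{F'(x_k)^{\top} (F''(x_k))^{-1} F'(x_k)}.
\]
If $\rho = 0$, then $x_k$ is already a minimizer. We therefore fix $\rho > 0$, as well as the dimension $n \geq 1$. The problem posed in \cite{IH} is to maximize over $\gamma$ the worst-case decrease
\begin{equation}
\label{worst}
    f(\gamma) = \inf \big( F(x_k) - F(x_{k+1}) \big).
\end{equation}
The infimum runs over all pairs $(F,x_k)$ as above with decrement $\rho$ for which the decrease is defined, that is, $x_{k+1} \in D$.

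\section{Solution using a tangent line}
\label{sec:solution}

We first bound the decrease for an arbitrary $F$, and then read off the optimal step length from a function attaining the bound.

\subsection{A convex function along the Newton ray}

As in \cite{IH}, we use the normalized direction $h = -\rho^{-1} (F''(x_k))^{-1} F'(x_k)$. It satisfies
\[
    x_{k+1} = x_k + \gamma\rho h, \qquad \langle F'(x_k), h \rangle = -\rho, \qquad F''(x_k)[h,h] = 1.
\]
On the interval $[0,b)$ of those $s \geq 0$ for which $x_k + sh \in D$, put
\[
    \psi(s) = F(x_k + sh) - F(x_k) + (1+\rho)s.
\]
Then $\psi(0) = 0$ and $\psi'(0) = \psi''(0) = 1$. Convexity gives $\psi' \geq 1$, and \eqref{sc} gives $\psi''' \leq 2(\psi'')^{3/2}$.

The last inequality says that $\sqrt{\psi''}$ grows no faster than $\psi'$. Since the two start at the same value, we claim that
\begin{equation}
\label{key}
    v := \sqrt{\psi''} - \psi' \leq 0 \qquad \text{on } [0,b).
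\end{equation}
Indeed, $v$ is continuous and $v(0) = 0$. Wherever $v > 0$ we have $\psi'' > 1$, so there $v$ is differentiable and
\[
    v' = \frac{\psi'''}{2\sqrt{\psi''}} - \psi'' \leq 0.
\]
If $v(s)$ were positive, $v$ would thus be nonincreasing from its last zero in $[0,s]$ up to $s$, which is impossible.

By \eqref{key} we have $(e^{-\psi})'' = \big((\psi')^2 - \psi''\big) e^{-\psi} \geq 0$. Hence $e^{-\psi}$ is convex and lies above its tangent at the origin:
\begin{equation}
\label{tangent}
    e^{-\psi(s)} \geq 1 - s.
\end{equation}
If $\gamma\rho < 1$, taking logarithms at $s = \gamma\rho$ gives the bound of \cite{NN},
\begin{equation}
\label{bound}
    F(x_k) - F(x_{k+1}) \geq (1+\rho)\gamma\rho + \log(1 - \gamma\rho).
\end{equation}

\subsection{The worst function and the optimal step length}

It suffices to give examples with $n = 1$. For $n > 1$ one adds $\frac12\|z\|^2$, $z \in \R^{n-1}$, and starts at $z = 0$. This preserves (strong) self-concordance, the decrement and the decrease.

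Let $G(y) = y - \log y$ for $y > 0$. From
\[
    G'(y) = \frac{y-1}{y}, \qquad G''(y) = \frac{1}{y^2}, \qquad G'''(y) = -\frac{2}{y^3}
\]
we see that $G$ is strongly self-concordant and has the unique minimizer $y = 1$. Its decrement at $y$ is $|y-1|$, and the Newton step sends $y$ to $y(1 - \gamma(y-1))$.

Suppose that $\gamma\rho < 1$. The step from $1+\rho$ ends at $(1+\rho)(1-\gamma\rho) > 0$, and the decrease of $G$ equals the right-hand side of \eqref{bound}. Consequently
\[
    f(\gamma) = G(1+\rho) - G\big((1+\rho)(1-\gamma\rho)\big).
\]
This is largest exactly when the step ends at the minimizer of $G$, that is, when $(1+\rho)(1-\gamma\rho) = 1$, or $\gamma = 1/(1+\rho)$.

Suppose now that $\gamma\rho \geq 1$, and let $c > \gamma\rho$. The function $c^2G$ is strongly self-concordant because $c^2 \leq c^3$. It has decrement $\rho$ at $1+\rho/c$, and the step from there ends at $(1+\rho/c)(1-\gamma\rho/c) > 0$. As $c \downarrow \gamma\rho$, the starting point tends to $1 + 1/\gamma$ and the end point to $0$, so the decrease tends to $-\infty$.

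We have proved the following statement.

\begin{theorem}[Ivanova and Hildebrand \cite{IH}]
\label{main}
For every $n \geq 1$ and $\rho > 0$, the worst-case decrease \eqref{worst} is
\[
    f(\gamma) =
    \begin{cases}
        (1+\rho)\gamma\rho + \log(1-\gamma\rho), & \text{if } \gamma\rho < 1, \\
        -\infty, & \text{if } \gamma\rho \geq 1,
    \end{cases}
\]
and in the first case the infimum is attained. The unique optimal step length is $\gamma^{\star} = \frac{1}{1+\rho}$, and $f(\gamma^{\star}) = \rho - \log(1+\rho)$.
\end{theorem}

The case $\gamma\rho \geq 1$ is left implicit in \cite{IH}, as is the question whether the step stays in $D$. The latter is also answered by \eqref{tangent}. If $F$ is strongly self-concordant and $b$ is finite, then $e^{-\psi(s)} \to 0$ as $s \to b$, whence $b \geq 1$. Thus every step with $\gamma\rho < 1$ stays in $D$. As all our examples are strongly self-concordant, Theorem \ref{main} holds unchanged on this smaller class, even if a step leaving $D$ is assigned the decrease $-\infty$.

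The proof gives two further facts. First, the optimal step on $G$ reaches the global minimizer, so no other direction and no line search can guarantee more than $\rho - \log(1+\rho)$. Second, a convex function which meets a tangent at a second point agrees with it in between. Hence equality holds in \eqref{bound} if and only if $\psi(s) = -\log(1-s)$ on $[0,\gamma\rho]$.

Let us finally compare the proofs. The argument in \cite{IH} sets up a control system, changes the time and state variables, applies the maximum principle, solves the state and adjoint equations, examines the switching function and integrates the cost. All of these steps are absent here. A closer competitor is obtained by combining the example $G$ with the classical proof of \eqref{bound}, see e.g.\ \cite[Lemma 3.2]{GG}. There one must assume or prove that $\psi'' > 0$ along the whole step. One then shows that $(\psi'')^{-1/2}$ is $1$-Lipschitz, inverts this estimate for $s < 1$, and integrates the result twice. The saving over that route is naturally smaller: the sign check \eqref{key} needs nondegeneracy only at $x_k$, it is valid on the whole ray within $D$, and it leaves no integral to evaluate.

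\end{document}
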